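# Distributed Detection in Arbitrary Topologies with Colluding Byzantine Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Byzantines a multi-hop detection network can withstand when its topology and protocol are chosen freely. Remote sensors report to a fusion center (FC) through relays. Each relay listens to at most $a$ nodes, and the FC listens to at most $m\ge a$ nodes. Each relay is Byzantine independently with probability $\alpha$, and the Byzantines collude and are fully informed. The sensors are assumed good enough not to be blinded in a parallel network. For large $a$, we prove that the supremum $\alpha^*$ of the values of $\alpha$ that can be tolerated at every depth satisfies
$$\frac12-\alpha^*=\Theta\left(\frac{\ln a}{a}+\Big(\frac{\ln a}{am}\Big)^{1/3}\right).$$
For trees, the corresponding gap has order $\sqrt{\ln a/a}$. Trees are therefore suboptimal by a power of $a$, even when $m=a$. The converse is an attack that makes the FC's data identically distributed under the two hypotheses, for every sufficiently deep topology and every interactive protocol. The matching design is acyclic, and its message length depends only on $a$.

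## I. Introduction

When sensors are out of range of the fusion center (FC), their reports must pass through relays, and medium access limits the number of nodes to which a relay can listen. The usual response is to arrange the nodes in a tree. A captured relay, called a Byzantine, then controls everything that its subtree reports.

Kailkhura, Brahma, Han and Varshney [1] determined when Byzantines can *blind* the FC of a perfect $a$-ary tree, that is, make its data independent of the hypothesis. They then asked which such tree is most robust under a hardware limit on $a$. They left arbitrary topologies and colluding Byzantines for future work.

This paper takes up the design question with both restrictions removed. For randomly placed Byzantines, we determine up to a constant factor how close to one half their fraction can be when the designer may use any deep topology and any protocol.

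### A. Related Work

Blinding in the parallel topology was analyzed by Marano, Matta and Tong [3], for Byzantines that know the true hypothesis. Trees were treated in [1] and [2]. There, honest relays forward bits, Byzantines flip them, and each path contains at most one Byzantine. Our attacker is stronger than theirs, and our designer has more freedom.

The classical obstruction to reliable transmission is a cut covered by two admissible fault sets [4], [5]. Mallick and Chebolu [6] recently used such pairs of sets to find the exact testing exponent of an authenticated network with a bounded number of faults. Networks of bounded degree have been studied in [7]–[10]. These works achieve a small constant fault rate at best, and do not seek the optimal rate for a given degree. Checking the received data against every candidate fault set, as we do, is an idea of Upfal [8]. The survival of long paths in dense subsets of an expander goes back to Alon and Chung [11].

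Restoration by majority is due to von Neumann [12]. Moitra, Perry and Wein [13] showed that recursive majority withstands adversarially controlled subtrees when $a(1-2\alpha)^2>(1+o(1))\ln a$. Our tree baseline is essentially theirs. If an acyclic network has relays that each broadcast one bit, the bound of Evans and Schulman [14] shows that information vanishes with depth when $a(1-2\alpha)^2<1$. Our designs operate far inside that region by using longer messages.

The quantity $\ln a/a$ is known as the order of the largest relative size of a balanced empty subgraph that every large bipartite graph of degree $a$ must contain [15]; see also [16]. A single empty subgraph is of no use to an attacker whose nodes are placed at random. The main difficulty in our converse is to produce such subgraphs as intersections of two random sets, each of which has exactly the prescribed product distribution.

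### B. Main Contributions

Write $\theta=1-2\alpha$. The following statements concern the model of Section II, with $a$ large and $m\ge a$.

- We show that the FC can be blinded in every network of depth at least a suitable multiple of $\ln m$ if $\theta\le(\frac12-\eta)\ln a/a$, for any fixed $\eta>0$.
- We give a second attack, which needs only depth two. For $m\le a^2/\ln^2a$ it succeeds whenever $\theta$ is below a constant multiple of $(\ln a/(am))^{1/3}$.
- We construct networks of any depth that match both attacks up to constant factors. Their message length depends only on $a$.

The resulting thresholds are as follows.

| Topology | Critical value of $1-2\alpha$ |
|---|---|
| Trees, any $m$ | $(1+o(1))(\ln a)^{1/2}a^{-1/2}$ |
| Arbitrary, $m=a$ as in [1] | $\Theta\big((\ln a)^{1/3}a^{-2/3}\big)$ |
| Arbitrary, $m\to\infty$ | between $(\frac12-o(1))\ln a/a$ and $4\ln a/a$ |

Section II describes the model. Section III presents the attacks. Section IV presents the designs and the main result, Theorem 4. Section V lists what remains open.

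## II. System Model

### A. Distributed detection in an arbitrary topology

A network is a finite directed graph whose nodes are sensors, relays and the FC. If there is a link from $u$ to $v$, we say that $v$ *hears* $u$. In an *$(a,m)$-network*, each relay hears at most $a$ nodes and the FC hears at most $m$ nodes. The nodes heard by the FC are the *gateways*. Cycles and feedback from the FC are allowed, and any number of nodes may hear a given node.

The network has *depth at least $K$* if every path from a sensor to the FC contains at least $K$ relays. It is a *tree* if it is acyclic and every node other than the FC has exactly one outgoing link.

The hypotheses are $H_0$ and $H_1$. Given the hypothesis, the sensors make independent one-bit decisions with detection probability $P_d$ and false alarm probability $P_{fa}$. Relays make no observations. A protocol runs for finitely many synchronous rounds over error-free links. It may be randomized and may use any finite alphabets.

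### B. Byzantine attack model

Each relay is Byzantine with probability $\alpha=(1-\theta)/2$, where $0<\theta\le1$. Each sensor is Byzantine with probability $\alpha_s$. These events are independent of each other, of the hypothesis and of the observations.

One attacker controls all the Byzantines. It knows the hypothesis, the observations and the protocol's random coins, so no secret keys are available. It may send arbitrary messages from Byzantine nodes, including different messages on different links.

We fix the sensor parameters and assume that
$$\gamma:=(1-\alpha_s)(P_d-P_{fa})-\alpha_s>0. \tag{1}$$
For $P_d\ge P_{fa}$, this is the condition for the Byzantine sensors to be unable to blind a parallel network. Our attacks do not use the sensors, and they apply even if the sensors are perfect and honest.

### C. Performance metric

Let $P_E$ be the largest value, over all attacks, of the average of the FC's two error probabilities. A network *can be blinded* if for every protocol some attack gives the FC's view the same distribution under both hypotheses. This is the zero-divergence criterion of [1], and it forces $P_E\ge1/2$.

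We call $\alpha$ *tolerable* if there is $c>0$ such that, for every $K$, some $(a,m)$-network of depth at least $K$ has a protocol with $P_E\le\frac12-c$. Byzantines may behave honestly, so any value below a tolerable one is tolerable. The *blinding threshold* $\alpha^*(a,m)$ is the supremum of the tolerable values.

Throughout, $\ell=\ln a$, and $\phi$ and $\Phi$ are the standard normal density and distribution function. We write $\mu_\theta$ for the law of a random set that contains each element independently with probability $(1+\theta)/2$. This is the law of the set of honest relays. The phrase "$a$ large" allows dependence on $\gamma$ and on constants declared fixed, but never on $m$, $K$ or $\theta$.

## III. Byzantine Attacks on Arbitrary Topologies

A pair $(\omega,\omega')$ of random vertex sets of a graph is *blocking* if, almost surely, no edge has both ends in $\omega\cap\omega'$. It is *$\theta$-blocking* if in addition both sets have law $\mu_\theta$. Passing to subsets preserves the blocking property.

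We begin with the classical two-world argument [4], [5], adapted to random faults.

**Lemma 1.** *Let $A$ be a set of relays containing all gateways. Let $U$ be the set of nodes outside $A$, other than the FC, that are heard by a node of $A$. Suppose that $U$ consists of relays, and that the bipartite graph of links from $U$ to $A$ has a $\theta$-blocking pair. Then the network can be blinded.*

*Proof.* Extend the pair independently to the other relays, keeping the laws $\mu_\theta$. Draw the protocol's coins once, and draw one set of observations under each hypothesis. Run two executions in step, one under $H_0$ with honest relays $\omega$ and one under $H_1$ with honest relays $\omega'$.

All sensors follow the protocol. A relay that is honest in only one execution copies its messages from that execution into the other. A relay that is honest in neither sends a fixed symbol. Each execution is a valid attack, since the attacker can sample the variables of the other from their conditional law and simulate it.

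Let $Z$ consist of the FC and $A\cap\omega\cap\omega'$. By the blocking property, each node heard by $Z$ either lies in $Z$ or is a relay outside $\omega\cap\omega'$. Relays of the latter kind send the same messages in both executions. By induction on the rounds, every node of $Z$ has the same view in both. ∎

The simplest coupling makes $\omega\cap\omega'$ a percolation of density $\theta$, which is useful only for $\theta\lesssim1/a$. To do better, we represent the status of a node by a Gaussian variable and spend its variance in small portions. Each portion is coupled using the next lemma, which is proved in Appendix A.

**Lemma 2.** *Let $0<\rho<1$, $\delta>0$ and $e^{\delta^2/2}\rho/(1-\rho)\le\beta\le\frac12$. Let $\nu$ be the law of an independent pair $(\sigma,h)$, where $\sigma$ is Bernoulli with mean $(1+\rho)/2$ and $h$ is standard normal. There are $(\sigma,h)$ and $(\sigma',h')$, each with law $\nu$, such that almost surely*
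$$h'-h\ge\delta\quad\text{if }\sigma=\sigma'=1,\qquad h'-h\ge-\beta\delta\quad\text{otherwise}.$$

The following lemma is the core of both attacks.

**Lemma 3.** *Fix $\kappa,\eta>0$, and let $a$ be large and $\theta\le a^{-1/2-\kappa-\eta}$. Consider a finite bipartite graph with parts $A$ and $U$, in which degrees are at most $a$ in $A$ and at most $\kappa\ell/\theta$ in $U$. This graph has a $\theta$-blocking pair.*

*Proof.* Put
$$\rho=\ell^{-3},\qquad \beta=(1+1/\ell)\rho,\qquad \pi=(1+1/\ell)\theta/\rho,\qquad k=\lceil(1+3/\ell)\kappa\ell^4\rceil .$$
Call $Y\subseteq A$ *sparse* if every vertex of $U$ has at most $k$ neighbors in $Y$.

*Step 1: a fixed sparse set.* Given a sparse $Y$, we construct a blocking pair in which each set has independent coordinates, with inclusion probabilities
$$\tfrac{1+\rho}2\ \text{ on }Y,\qquad \tfrac12\ \text{ on }A\setminus Y,\qquad \tfrac{1+\theta}2\ \text{ on }U. \tag{2}$$

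Put each vertex of $A\setminus Y$ in exactly one of the two sets, by a fair coin. Define $t$ by $\Phi(t)=(1+\theta)/2$, so that $t\le2\theta$. For each $u\in U$ we keep two running sums $g_u,g'_u$, initially $0$, and a deficit $d_u\ge0$, initially $2t$. We maintain
$$g'_u-g_u\ge2t-d_u. \tag{3}$$

Process the vertices $v\in Y$ in a fixed order. Let $d=(d_u)_{u\in N(v)}$ be the current deficits of the neighbors of $v$. If $d\ne0$, set $e=d/\|d\|_2$ and $\delta=\sqrt k\,\|d\|_2$. Draw $(\sigma,h)$ and $(\sigma',h')$ from Lemma 2, and draw an independent standard normal vector $z$ in the orthogonal complement of $e$. Then do the following.

1. Put $v\in\omega$ if $\sigma=1$, and $v\in\omega'$ if $\sigma'=1$.
2. Add $(he+z)/\sqrt k$ to $(g_u)_{u\in N(v)}$, and add $(h'e+z)/\sqrt k$ to $(g'_u)_{u\in N(v)}$.
3. If $\sigma=\sigma'=1$, replace $d$ by $0$. Otherwise replace it by $(1+\beta)d$.

If $d=0$, draw $\sigma=\sigma'$ with mean $(1+\rho)/2$, and add the same independent $N(0,I/k)$ vector to both sums.

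When $d\neq 0$, the difference $g'_u-g_u$ changes by $(h'-h)d_u/\delta$, so (3) is preserved. This multiplicative update resembles the reweighting in Johansson's method for coloring triangle-free graphs [17].

We check that Lemma 2 applies. Each deficit is updated at most $k$ times, and $\beta k=\kappa\ell+O(1)$. Hence
$$\delta\le2t\sqrt{ak}\,e^{\beta k}=O(a^{-\eta}\ell^2).$$
For large $a$ this gives $e^{\delta^2/2}/(1-\rho)\le1+1/\ell$, as required.

Finally, add common independent $N(0,1/k)$ terms to $g_u$ and $g'_u$ until each has $k$ terms. Put $u\in\omega$ if $g_u>-t$, and $u\in\omega'$ if $g'_u<t$.

Conditionally on the entire past, $\sigma$ and the vector added to $g$ are independent, with fixed Bernoulli and $N(0,I/k)$ laws. Thus the $g_u$ are independent standard normal variables, independent of $\omega\cap A$. The same holds for the primed variables. This proves (2).

If $v\in A\cap\omega\cap\omega'$, then every neighbor $u$ of $v$ ends with $d_u=0$. By (3), $g'_u\ge g_u+2t$, so $u\notin\omega\cap\omega'$. The pair is therefore blocking.

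*Step 2: a random sparse set.* Include each vertex of $A$ in $Y$ independently with probability $\pi$, condition on $Y$ being sparse, and apply Step 1. We show that $\omega$ stochastically dominates $\mu_\theta$ by bounding its conditional probabilities, in the manner of [18].

Fix $v\in A$ and condition on all coordinates of $\omega$ other than $v$. Let $\lambda=\pi/(1-\pi)$. By (2) and Bayes' rule, the conditional law of $Y$ is proportional to
$$\mathbf 1\{Y\text{ is sparse}\}\prod_{x\in Y}\lambda_x,$$
where $\lambda_v=\lambda$ and $\lambda_x=\lambda(1\pm\rho)$ for $x\ne v$. Under this law, each vertex lies in $Y$ with probability at most $\lambda(1+\rho)$, given the rest of $Y$. Hence $Y$ is dominated by an independent sample with that density.

The number of neighbors in $Y$ of any $u\in U$ is thus dominated by a binomial variable with mean at most $(1+2/\ell)\kappa\ell^4$. By the Chernoff bound, it reaches $k$ with probability at most $e^{-\kappa\ell^2/3}$.

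Given $Y\setminus\{v\}$, the vertex $v$ lies in $Y$ with probability $\pi$, unless one of its neighbors already has $k$ neighbors in $Y\setminus\{v\}$. The conditional probability that $v\in Y$ is therefore at least
$$\pi\big(1-ae^{-\kappa\ell^2/3}\big)\ge\pi\Big(1-\frac1{2\ell}\Big)\ge\frac\theta\rho .$$
By (2), the conditional probability that $v\in\omega$ is at least $(1+\theta)/2$. For a vertex of $U$, the corresponding probability is exactly $(1+\theta)/2$.

Revealing the coordinates one at a time, we can therefore select a subset of $\omega$ with law $\mu_\theta$. The same applies to $\omega'$. These two subsets form a $\theta$-blocking pair. ∎

The model places no limit on how many nodes hear a given relay, whereas Lemma 3 needs one. We next show that every deep network has a cut on which such a limit holds.

**Theorem 1.** *Fix $0<\eta<\frac12$, and let $a$ be large and $m\ge2$. If $\theta\le(\frac12-\eta)\ell/a$, then every $(a,m)$-network of depth at least $K\ge1+\log_{1+\eta}m$ can be blinded.*

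*Proof.* Let $b=1+\eta$, and let $r(v)$ be the number of links on a shortest path from $v$ to the FC. Every sensor has $r\ge K+1$. Give weight $b^{r(v)-1}$ to each link entering $v$. For a set $A$, let $\Psi(A)$ be the total weight of the links that enter $A$ from outside, excluding links from the FC.

Start with $A$ equal to the set of gateways, so that $\Psi(A)\le am$. While some node $u\notin A$ other than the FC is heard by more than $ba$ nodes of $A$, add it to $A$.

Every node $v$ that hears $u$ has $r(v)\ge r(u)-1$. The links from $u$ to $A$ therefore have total weight greater than $ab^{r(u)-1}$. If $\Psi(A)\le am$, it follows that $r(u)<1+\log_bm\le K$, so $u$ is a relay. The links entering $u$ then have total weight at most $ab^{r(u)-1}$. Hence adding $u$ does not increase $\Psi$, and the argument repeats.

At termination, all nodes of $A$ have $r<K$. The set $U$ of Lemma 1 thus consists of relays. Each of them is heard by at most $ba$ nodes of $A$, and $\theta ba\le(\frac12-\frac\eta2)\ell$. Apply Lemma 3 with the constants $\frac12-\frac\eta2$ and $\frac\eta4$, and then apply Lemma 1. ∎

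When $m$ is small, a stronger attack is available. Few nodes can be heard by many gateways, so the attacker can always cut off either all the gateways or all these popular nodes. The choice between the two is hidden by the next lemma, which is proved in Appendix B.

**Lemma 4.** *For $0<\delta\le\frac12$, there are standard normal variables $s,s'$ with $\delta\le|s'-s|\le4\delta$ almost surely.*

**Theorem 2.** *Let $a$ be large and $m\ge a$. If*
$$\theta^2m+320\,\frac{\theta^3am}{\ell}\le\frac1{256}, \tag{4}$$
*then every $(a,m)$-network of depth at least two can be blinded.*

*Proof.* Let $A$ be the set of gateways and let $U$ be as in Lemma 1. Both consist of relays. Put $\theta_1=32\theta$. By (4) and $m\ge a$, we have $\theta_1\le a^{-0.65}$ for large $a$.

Call $u\in U$ *heavy* if more than $\ell/(10\theta_1)$ gateways hear it, and *light* otherwise. By Lemma 3 with $\kappa=0.1$ and $\eta=0.05$, the graph between any set of gateways and the light nodes has a $\theta_1$-blocking pair.

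Let $V$ consist of the gateways and the heavy nodes, and let $n=|V|$. There are at most $320\,\theta am/\ell$ heavy nodes, so $\theta^2n\le1/256$.

Define $t$ by $\Phi(t/\sqrt2)=\frac12+\theta$, so that $t\le4\theta$. Take $s,s'$ from Lemma 4 with $\delta=2t\sqrt n\le\frac12$. Let $e\in\mathbb R^V$ equal $n^{-1/2}$ on gateways and $-n^{-1/2}$ on heavy nodes. Let $z$ be an independent standard normal vector in the orthogonal complement of $e$. Then $g=se+z$ and $g'=s'e+z$ are standard normal vectors. For $v\in V$ put
$$p_v=\tfrac14+\tfrac12\Phi(t+g_v),\qquad p'_v=\tfrac14+\tfrac12\Phi(t-g'_v).$$
For light nodes put $p_v=p'_v=(1+\theta)/2$.

The $p_v$ are independent with mean $(1+\theta)/2$, and so are the $p'_v$. It therefore suffices to construct, given $(g,g')$, a blocking pair of product distributions with inclusion probabilities $p$ and $p'$. For $v\in V$,
$$p_v+p'_v-1=\tfrac12\big(\Phi(g_v+t)-\Phi(g'_v-t)\big). \tag{5}$$
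A node with $p_v+p'_v\le1$ can be kept out of $\omega\cap\omega'$, independently of all other nodes.

If $s'>s$, every gateway has $g'_v\ge g_v+2t$. By (5), all gateways can be kept out of the intersection, and we are done.

If $s'<s$, the same reasoning keeps out all heavy nodes. Every gateway now has $g'_v\ge g_v-8t$. Since $\phi\le0.4$, (5) gives $p_v+p'_v-1\le2t\le\theta_1/4$.

Declare each gateway *active* independently with probability $\frac14$. On the active gateways and the light nodes, use a $\theta_1$-blocking pair, and thin the light nodes in each set to density $(1+\theta)/2$. Give each inactive gateway the inclusion probabilities
$$q_v=\tfrac43\Big(p_v-\tfrac{1+\theta_1}8\Big),\qquad q'_v=\tfrac43\Big(p'_v-\tfrac{1+\theta_1}8\Big).$$
These lie in $[0,1]$ and satisfy $q_v+q'_v\le1$, so inactive gateways can be kept out of the intersection. Averaging over the active set gives the product laws $p$ and $p'$. Lemma 1 completes the proof. ∎

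*Remark.* Suppose that the relays also make observations, as in [1]. In Lemma 1, couple the observations of $A$ under the two hypotheses so that they agree with maximal probability. Whenever they agree, so do the FC's views. Under the conditions of Theorem 1 or Theorem 2, $P_E$ is then at least the Bayes error based on the observations of $A$ alone, however many sensors lie farther away.

## IV. Robust Topology Design

An *execution* consists of a hypothesis, the observations, a Byzantine set and the messages sent. Call a set of $w$ sensors *good* in an execution in either of the following cases:

- $H_1$ holds, and at least $((1-\alpha_s)P_d-\gamma/4)w$ of them are honest and decide 1;
- $H_0$ holds, and at least $((1-\alpha_s)(1-P_{fa})-\gamma/4)w$ of them are honest and decide 0.

By Hoeffding's inequality, the set fails to be good with probability at most $e^{-\gamma^2w/8}$. Suppose it is good in two executions with different hypotheses. Then, by (1), at least $\gamma w/2$ sensors are honest in both and decide differently in them.

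### A. Tree topologies

We first record the baseline. Its second half is the recursive majority bound of [13], adapted to our model.

**Lemma 5.** *Fix $0<\eta<1$ and let $a$ be large. If $\theta\le(1-\eta)\sqrt{\ell/a}$, every $(a,m)$-network that is a tree of depth at least two can be blinded. If $\theta\ge(1+\eta)\sqrt{\ell/a}$, then $\alpha$ is tolerable using trees.*

*Proof.* By monotonicity, we may assume equality in each case.

In the first case, the moderate deviation estimate for the binomial distribution gives
$$\Pr\{\mathrm{Bin}(a,\alpha)>a/2\}=a^{-(1-\eta)^2/2+o(1)}\ge\theta. \tag{6}$$
The gateways and their children form disjoint stars, so by Lemma 1 it suffices to treat one star with $a$ leaves.

Let $\mu$ be the law of the set of honest leaves, and $\bar\mu$ the law of its complement. Let $\nu$ be the normalization of $\min(\mu,\bar\mu)$. It is invariant under complementation. By (6), $\tau\nu\le\mu$ for $\tau=2\theta/(1+\theta)$.

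With probability $\theta$, put the center in both sets, and use complementary leaf sets with law $\nu$. Otherwise put the center in exactly one set, chosen fairly. Draw the leaves of that set from $(\mu-\tau\nu)/(1-\tau)$, and those of the other set from $\mu$. This is a $\theta$-blocking pair.

In the second case, let $\theta'=(1-\eta/2)\theta$, and let every relay have $a$ children. The lowest relays count the ones reported by their sensors and apply a threshold that is correct whenever those sensors are good. The other relays take majorities.

Count Byzantines and ties as wrong. If the children of a relay are wrong independently with probability at most $(1-\theta')/2$, then the relay is wrong with probability at most
$$\alpha+e^{-\theta'^2a/2}=\alpha+o(\theta)\le(1-\theta')/2 .$$
The lowest relays obey the same bound. The FC can therefore copy one gateway. ∎

### B. Layered topologies

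In the remaining designs, each honest node sends one message, the same on all its outgoing links. A sensor sends its decision. A relay *forwards* if it sends the list of all the messages it heard.

Given two executions with different hypotheses, a *witness* is a node that is honest in both and sends different messages in them. For each design we will declare certain executions good, on the basis of the hypothesis, the observations and the Byzantine set. We will then show that any two good executions with different hypotheses have a witness among the gateways. The FC declares the hypothesis of any good execution consistent with its view. This rule is correct in every good execution.

Witnesses are propagated by the following standard random construction; compare [15].

**Lemma 6.** *Let $U,W$ be nonempty finite sets, let $0<r,s<1$, and let $d$ be an integer with*
$$d>\frac{|U|}{|W|}\cdot\frac{\ln(e/r)}{s}+\frac{\ln(e/s)}{r}.$$
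*One can let each node of $W$ hear at most $d$ nodes of $U$ so that there is a link between any $R\subseteq U$ and $S\subseteq W$ with $|R|\ge r|U|$ and $|S|\ge s|W|$.*

*Proof.* Let each node of $W$ make $d$ independent uniform choices in $U$. Put $i=\lceil r|U|\rceil$ and $j=\lceil s|W|\rceil$. The expected number of unlinked pairs of sets of sizes $i$ and $j$ is at most $(e/r)^i(e/s)^je^{-dij/|U|}$, which is less than one. ∎

**Theorem 3.** *Let $m\ge a\ge10$, $\gamma\ge4\ell/a$ and $\theta>4\ell/a$. For every $K$, there is an acyclic $(a,m)$-network of depth $K$ with*
$$P_E\le e^{-\gamma^2m/8}+\sum_{n\ge m}e^{-(\theta-4\ell/a)^2n/2}.$$
*In particular, $P_E\to0$ as $m\to\infty$, uniformly in $K$.*

*Proof.* Use relay layers of sizes $m,m+1,\dots,m+K-1$, starting from the gateways, followed by $m+K$ sensors. Let each relay layer hear the next layer by Lemma 6, with $d=a$ and $r=s=2\ell/a$. The required inequality is $(1+\frac1{2m})(\ell-\ln(2\ell/e))<\ell$, which holds. All relays forward.

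Call an execution good if the sensors are good and each relay layer has an honest fraction of at least $\frac12+s$. By Hoeffding's inequality, this fails with probability at most the stated bound.

Take two good executions with different hypotheses. At least a fraction $s$ of the sensors are witnesses. Suppose a layer has that fraction of witnesses. In the layer that hears it, all but a fraction less than $s$ of the nodes hear a witness, and a fraction at least $2s$ is honest in both executions. That layer therefore also has a fraction at least $s$ of witnesses. By induction, so do the gateways. ∎

As an illustration, take $a=1000$, $\alpha=0.48$ and $\gamma\ge0.03$. The probability in (6) is about $0.1$, which exceeds $\theta=0.04$. The coupling in Lemma 5 thus blinds every tree of depth at least two. Since $4\ell/a<0.028$, the layered network attains any desired error probability at any depth, given enough gateways.

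### C. Keeping the messages bounded

Forwarding makes messages grow with depth, and relays cannot avoid this by deciding the hypothesis themselves. Indeed, when $\theta$ has order $\ell/a$, Theorem 2 shows that any single relay far from the sensors can be blinded. Instead, we let a relay report which hypotheses are possible under each assumption about the nearby Byzantines.

Put $\varepsilon=6\ell/a$, and assume that $a$ is large and $\theta\ge6\varepsilon$. If $|U|\le3|W|$, Lemma 6 applies with $r=\varepsilon/3$, $s=\varepsilon$ and $d=a$. We call the result a *standard connection* from $U$ to $W$.

A layer of $w$ relays is *regular* if at least $(\frac12+\frac\theta4)w$ of them are honest. It fails to be regular with probability at most $e^{-\theta^2w/8}$. If it is regular in two executions, then at least $\theta w/2$ of its nodes are honest in both.

Fix $w\in[a^3,2a^3)$ and let $L=\lceil\log_2w\rceil+1$. We define *modules* recursively. A module of height $0$ is a set of $w$ sensors. These are its outputs, and goodness is as defined above.

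A module of height $i+1$ consists of three disjoint modules of height $i$ and new layers $W_1,\dots,W_L$ of $w$ relays each. Standard connections lead from the $3w$ outputs of the submodules to $W_1$, and from each $W_j$ to $W_{j+1}$. The outputs are the nodes of $W_L$. The module is *good* if at least two submodules are good and all the new layers are regular.

The relays in $W_1,\dots,W_{L-1}$ forward. A relay $v\in W_L$ sends a set $T_v$ of pairs $(h,B)$, where $h\in\{0,1\}$ and $B\subseteq W_1\cup\dots\cup W_L$. It includes $(h,B)$ if the messages it heard occur in some good execution of the module under $H_h$ whose Byzantine set in the new layers is $B$. The set $T_v$ can be encoded in $2^{Lw+1}$ bits, whatever the height.

**Lemma 7.** *Under these assumptions, a module of any height is good with probability at least $1-e^{-a}$. Two good executions with different hypotheses have at least $\varepsilon w$ witnesses among the outputs, and at least $\theta w/3$ if the height is positive.*

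*Proof.* The failure probabilities satisfy $q_0\le e^{-\gamma^2w/8}$ and $q_{i+1}\le3q_i^2+Le^{-\theta^2w/8}$. Since $\theta^2w\ge1296\,a\ell^2$, induction gives $q_i\le e^{-a}$.

At height $0$ there are at least $\gamma w/2\ge\varepsilon w$ witnesses. For the induction step, take good executions under $H_0$ and $H_1$, with Byzantine sets $B_0$ and $B_1$ in the new layers. Put $X_j=W_j\setminus(B_0\cup B_1)$, so that $|X_j|\ge\theta w/2\ge3\varepsilon w$.

For $S\subseteq X_L$, let $\Gamma_j(S)$ be the set of nodes of $X_j$ that have a path to $S$ within $X_j\cup\dots\cup X_L$. Call $v\in X_L$ *well connected* if $|\Gamma_1(\{v\})|\ge\varepsilon w$.

We claim that every $S\subseteq X_L$ with $|S|\ge\varepsilon w$ contains a well connected node. We use a halving argument familiar from the study of expanders. If $|\Gamma_j(S)|\ge\varepsilon w$, the standard connection gives
$$|\Gamma_{j-1}(S)|\ge|X_{j-1}|-\varepsilon w/3\ge2\varepsilon w .$$
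Split $S$ into two parts of size at most $\lceil|S|/2\rceil$. One part $S'$ has $|\Gamma_{j-1}(S')|\ge\varepsilon w$. Starting from $j=L$, we reach a single node after $L-1$ steps. This proves the claim. Hence at least $\theta w/2-\varepsilon w\ge\theta w/3$ nodes are well connected.

Let $v$ be one of them. Consider *any* good execution of type $(0,B_0)$ and *any* good execution of type $(1,B_1)$. Some submodule is good in both, so by induction it has $\varepsilon w$ witnesses among its outputs. One of these is heard by a node of $\Gamma_1(\{v\})$. The difference is forwarded to $v$ along a path of nodes honest in both executions. Thus $v$ hears different messages in the two.

It follows that $(1,B_1)\notin T_v$ in the given execution under $H_0$. In the given execution under $H_1$, we have $(1,B_1)\in T_v$. So $v$ is a witness. ∎

### D. Algorithm for robust topology design

It remains to connect a wide module to a small number of gateways. A narrow layer takes few links to monitor but is sometimes irregular. A wide layer is reliable but takes many links. We let the gateways hear layers of several widths at once. A wider layer is relied on only when the narrower ones fail, and then only if the gateways have a larger honest majority.

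**Algorithm 1: Robust topology design**

*Require:* $a$ large, $K\ge1$, $\ \zeta:=\theta\sqrt m\le1$, $\ \theta m\ge100$, and $\theta^3am\ge3300\,\ell$.

1. Set $w_j=2^{j-1}\lceil64/\theta^2\rceil$. Choose $J$ with $a^3\le w_J<2a^3$.
2. Build a module of height $K$ with $w=w_J$. Let $F_J$ be its output layer.
3. For $j=J-1,\dots,1$, add a layer $F_j$ of $w_j$ forwarding relays, with a standard connection from $F_{j+1}$ to $F_j$.
4. Set $n=1+\lceil\log_2(1/\zeta)\rceil$, and $s_j=4^j\theta/100$ for $j\le n$.
5. Add $m$ forwarding gateways. For each $j\le n$, let them hear $F_j$ by Lemma 6, with $r=\theta/3$, $s=s_j$ and the least permitted $d$.

**Lemma 8.** *Algorithm 1 yields an acyclic $(a,m)$-network of depth at least $K$ with $P_E\le\frac12-\frac\zeta4$. Its messages have $2^{O(a^3\ln a)}$ bits.*

*Proof.* The requirements imply $\theta\le0.01$, $\theta\ge3300\,\ell/a$ and $\zeta^2\ge1/a$. Hence Lemma 7 applies, $w_1\le a^2$, and $n\le J=O(\ell)$. Also $s_n\le0.16/(\theta m)<1$. A message is forwarded $O(\ell)$ times before it is replaced by a set $T_v$ or reaches the FC. This gives the bound on message length.

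*Number of links.* Both logarithms in Lemma 6 are at most $\ell$ in Step 5. Using $w_j\le65\cdot2^{j-1}/\theta^2$ and $n\le2/\zeta^2$, we find that each gateway hears at most
$$\sum_{j=1}^n\Big(\frac{w_j\ell}{ms_j}+\frac{3\ell}\theta+1\Big)\le\frac{3250\,\ell}{\theta^3m}+\frac{4n\ell}\theta\le\frac{3258\,\ell}{\theta^3m}\le a$$
nodes.

*Witnesses.* Let $I$ be the least $j$ such that the module is good and $F_j,\dots,F_J$ are regular. Put $I=\infty$ if there is no such $j$. Call an execution good if $I\le n$ and at least $(\frac12+s_I)m$ gateways are honest.

Take two good executions with different hypotheses, and let $j$ be the larger of their two values of $I$. By Lemma 7, at least a fraction $\theta/3$ of $F_J$ are witnesses. This property passes down to $F_j$, since each standard connection produces a fraction at least $\theta/2-\varepsilon\ge\theta/3$ of witnesses. At least $s_jm$ gateways are honest in both executions. By Step 5, one of them hears a witness in $F_j$, and so is itself a witness.

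*Probability of a good execution.* For $j\le J$,
$$\Pr\{I>j\}\le e^{-a}+\sum_{i\ge j}e^{-8i}\le2e^{-8j}.$$
Consequently,
$$\Pr\{I>n\}\le\frac\zeta{100},\qquad \mathbb E\big[s_I\mathbf 1\{I\le n\}\big]\le\frac\theta{100}\Big(4+\sum_{j\ge2}2\cdot4^je^{-8(j-1)}\Big)\le\frac\theta{20}.$$

The number of honest gateways is binomial and independent of $I$. By the Berry–Esseen theorem, its distribution function is within $m^{-1/2}$ of the normal one with the same mean and variance. It is therefore at least $(\frac12+s)m$ with probability at least
$$\Phi\Big(\frac{(\theta-2s)\sqrt m}{\sqrt{1-\theta^2}}\Big)-\frac1{\sqrt m}\ \ge\ \Phi(\zeta)-s\sqrt m-\frac\zeta{100}.$$
Since $\Phi(\zeta)\ge\frac12+\frac\zeta3$ for $\zeta\le1$, an execution is good with probability at least
$$\frac12+\zeta\Big(\frac13-\frac1{20}-\frac1{100}-\frac1{100}\Big)\ge\frac12+\frac\zeta4 .\qquad∎$$

We can now combine the attacks with the designs.

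**Theorem 4.** *Assume (1), let $a$ be large and $m\ge a$, and put*
$$\Lambda=\frac{\theta a}{\ln a}\,\min\{1,\theta^2m\}.$$

*(i) If $\Lambda\le10^{-5}$, every $(a,m)$-network of depth at least $1+5\ln m$ can be blinded.*

*(ii) If $\Lambda\ge10^4$, then for every $K$ there is an acyclic $(a,m)$-network of depth at least $K$, with message length bounded in terms of $a$ alone, such that*
$$P_E\le\tfrac12-\tfrac14\theta\sqrt m\quad\text{if }\theta^2m\le1,\qquad P_E\le\tfrac12e^{-c\theta^2m}\quad\text{if }\theta^2m>1 .$$
*Here $c>0$ is an absolute constant.*

*Consequently, with absolute implied constants,*
$$\frac12-\alpha^*(a,m)=\Theta\left(\frac{\ln a}a+\Big(\frac{\ln a}{am}\Big)^{1/3}\right).$$
*Moreover, as $a\to\infty$,*
$$\Big(\frac14-o(1)\Big)\frac{\ln a}a\ \le\ \frac12-\sup_m\alpha^*(a,m)\ \le\ \frac{2\ln a}a .$$

*Proof.* (i) If $\theta\le\ell/(4a)$, apply Theorem 1 with $\eta=\frac14$. Otherwise $\min\{1,\theta^2m\}<4\Lambda$. Then $\theta^2m<4\Lambda$ and $\theta^3am/\ell=\Lambda$. The left side of (4) is at most $324\Lambda<1/256$, so Theorem 2 applies.

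(ii) If $\theta^2m\le1$, then $\theta^3am\ge10^4\ell$ and $(\theta m)^3\ge10^4\ell a$. Lemma 8 applies.

If $\theta^2m>1$, put $\theta'=\min\{\theta,1/200\}$ and $m'=\lfloor\theta'^{-2}\rfloor$. For large $a$ we have $m'\le m$, and the pair $(\theta',m')$ meets the requirements of Algorithm 1. The resulting network is good with probability at least $0.74$. This remains true when the honest probability is raised from $(1+\theta')/2$ to $(1+\theta)/2$.

Let $N$ be the largest odd integer not exceeding $m/m'$. Connect $N$ disjoint copies of this network to the FC, which takes the majority of the $N$ decisions. Given the hypothesis, the copies are good independently. Hence $P_E\le\frac12(4\cdot0.74\cdot0.26)^{N/2}$. Since $N\ge\theta^2m/120000$, this proves (ii).

The order of $\frac12-\alpha^*(a,m)$ follows because $\Lambda=\min\{\theta a/\ell,\ \theta^3am/\ell\}$. The final two bounds follow from Theorems 1 and 3. ∎

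Even if every gateway knew the hypothesis, the FC's advantage over guessing would be $O(\theta\sqrt m)$, since Byzantine gateways can report the opposite. The design thus retains a constant fraction of the best conceivable advantage at every depth. Once $\theta$ falls a constant factor below the range in which the design works, no sufficiently deep network retains any advantage.

## V. Conclusion

We have determined, up to a constant factor and for large $a$, the distance from one half of the blinding threshold over all deep topologies and protocols. The Byzantine relays are placed at random, collude and are fully informed. The best networks improve on trees by a power of $a$. They do so by preserving differences between the two hypotheses along overlapping paths and leaving the decision to the FC.

Three questions remain open. The first is the leading constant: our bounds differ by a factor of eight as $m\to\infty$, and the constants for general $m$ are crude. The second is the message length, which in Algorithm 1 is independent of depth but far too large for practice. It would be useful to know whether a number of bits polynomial in $a$ suffices. The third is the threshold for Byzantines that cannot collude or do not know the hypothesis. Our designs remain valid against them, but our attacks do not apply.

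## Appendix A: Proof of Lemma 2

We use Strassen's theorem [19]. Let $\nu$ be a probability measure on a Polish space and $R$ a closed relation. If $\nu(F)\le\nu(R(F))$ for every open set $F$, where $R(F)$ is the set of points related to a point of $F$, then some coupling of $\nu$ with itself is supported on $R$.

Let $R$ be the relation in the lemma. Put $p=(1+\rho)/2$ and $q=1-p$. Write $Q=1-\Phi$ and $G[x,y]=\Phi(y)-\Phi(x)$.

We first show that, for every real $x$ and $0<d\le\delta$,
$$q\,G[x-\beta d,\ x+d+\beta d]\ge p\,G[x,x+d]. \tag{7}$$
With $c=x+d/2$,
$$G[c-u,c+u]=2\phi(c)\int_0^u\cosh(cy)\,e^{-y^2/2}\,dy .$$
The integral over $[0,d/2]$ is at most $(d/2)\cosh(cd/2)$. Since $\beta\le\frac12$, the integral over $[d/2,\ d/2+\beta d]$ is at least $\beta d\cosh(cd/2)e^{-\delta^2/2}$. The ratio of the two Gaussian measures in (7) is therefore at least $1+2\beta e^{-\delta^2/2}\ge p/q$.

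Given $F$, let $x=\inf\{h:(1,h)\in F\}$ and $y=\inf\{h:(0,h)\in F\}$. Then
$$\nu(F)\le pQ(x)+qQ(y),$$
$$\nu(R(F))=pQ\big(\min\{x+\delta,\ y-\beta\delta\}\big)+qQ\big(\min\{x,y\}-\beta\delta\big).$$
If $x=-\infty$ or $y\le x+\beta\delta$, the required inequality holds term by term. Otherwise put $d=\min\{\delta,\ y-\beta\delta-x\}>0$. Then $y\ge x+d+\beta\delta$, and (7) gives
$$\nu(R(F))-\nu(F)\ge q\,G[x-\beta\delta,y]-p\,G[x,x+d]\ge0 .\qquad∎$$

## Appendix B: Proof of Lemma 4

Put $r=2\delta\le1$, and write
$$\phi=\min\{\phi,\phi(r)\}+(\phi-\phi(r))_+ .$$
It suffices to couple each part with itself.

The first part is a mixture of uniform densities on intervals $[-x,x]$ with $x\ge r$. Divide such an interval into $2\lfloor x/\delta\rfloor$ equal pieces, and exchange adjacent pieces in pairs by translation. This preserves the uniform law and moves each point by a distance in $[\delta,2\delta]$.

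The second part is concave on its support $[-r,r]$, because $r\le1$. After normalization, its density is therefore at most $1/r$. Map the point at quantile $u$ to the point at quantile $u+\frac12$ modulo one. This map preserves the law. The interval between a point and its image has mass $\frac12$, so its length lies between $r/2=\delta$ and $2r=4\delta$. ∎
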